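# Polynomial Fits of Growing Order Under Missing-at-Random Responses: A $d$-th Root Law for the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complete-case polynomial least squares of growing order $p$ in $d$ scores of a functional covariate. The scores are uniform on a cube, the kernel is a product of factors $(1-u^2)^\nu$, and the propensity is only known to lie in $[\varpi_0,1]$. Put $\varepsilon=(1-\varpi_0)/(1+\varpi_0)$. For tensor-product polynomials, the worst bias at the centre over a Hölder ball of order $b$ lies between $p^{d\tau_--b-o(1)}$ and $p^{d\tau_+-b+o(1)}$, where
$$\sin^d(\pi\tau_-)=\varepsilon/2,\qquad \sin^d(\pi\tau_+)=\varepsilon .$$
Missingness can therefore cost a number of derivatives of order $d\,\varepsilon^{1/d}$. For any fixed $\varepsilon>0$ this number is $d/2-\Theta(\sqrt d)$ as $d\to\infty$, nearly the loss allowed by the Cauchy–Schwarz inequality. The lower bound also holds for polynomials of total degree $p$. For tensor products and even $d$, one fixed two-valued propensity causes a polynomial loss, with an exponent that is asymptotically the worst possible as $\varepsilon\to0$. Under a growth condition on $p$, we deduce upper and lower risk bounds for the conditional hazard estimator.

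*Key words and phrases.* functional data analysis; conditional hazard function; local polynomial estimation; series estimation; missing at random; Lebesgue constant.

## 1. Introduction

Nonparametric methods for a functional covariate $X$ often work through finitely many of its scores, such as principal components [6]. Local linear and local polynomial fits in such scores are studied in [5, 10]. One target of these methods is the conditional hazard of a real response $Y$,
$$h^x(y)=\frac{f^x(y)}{1-F^x(y)},$$
with $f^x$ and $F^x$ the density and distribution function of $Y$ given $X=x$. When $Y$ is seen only if $\delta=1$, the usual missing-at-random (MAR) model is
$$\mathbb P(\delta=1\mid X,Y)=\mathbb P(\delta=1\mid X)=\varpi(X).\tag{1}$$

Kenouza, Sadok, Mechab and Benaissa [11] fit a local polynomial of order $\lfloor\log n\rfloor$, in one locating function, to the complete cases. Their proposal rests on two principles: a growing order exploits any smoothness at no cost, and the propensity cancels. Their theorems cannot decide whether these principles hold, because their eigenvalue condition fails when the order grows (Remark 3.1).

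The same question arises for series estimators. Under a design density bounded above and below, spline and wavelet least squares have a pointwise bias comparable to the best approximation error [3, 9]. For polynomials, the general theory [2, 12] relies on the Cauchy–Schwarz inequality, which loses a factor $p^{d/2}$ at an interior point. For tensor products under the uniform design, the loss is at most of order $(\log p)^d$. We ask which of these describes a design that is only close to uniform.

In one variable, this is related to Steklov's problem on the size of orthogonal polynomials [1]. For weights $1\le w\le1+\varepsilon$ on the circle, their largest possible size lies between $p^{c\varepsilon}$ and $p^{C\varepsilon}$, by results of Denisov and of Nazarov respectively [4]. The exponent is thus linear in $\varepsilon$. We know of no earlier counterpart in several variables, where the behaviour turns out to be very different. We obtain three results.

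- For tensor products, the worst loss is $p^{d\tau+o(1)}$ with $\sin^d(\pi\tau)$ between $\varepsilon/2$ and $\varepsilon$, for every $d$ and $\varepsilon$. The lower bound also holds for total degree.
- For tensor products in even dimension, a polynomial loss already occurs for a fixed propensity that depends only on the signs of the scores.
- These losses pass to the risk of the hazard estimator, including the estimator of order $\lfloor\log n\rfloor$.

The upper bound combines the fixed-point argument of Bernstein and Nazarov (see [4]) with the angle estimate of Helson and Szegő [7]. For the lower bound, we construct a propensity that acts on polynomials like a positive measure on imaginary points. Every term in the expansion of the bias is then non-negative. We estimate one term of high order by Cramér's exponential tilting.

Sections 2 and 3 describe the estimator and the assumptions. The results are stated in Section 4 and proved in Section 5. Section 6 gives the resulting rates, and Section 7 records what remains open.

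## 2. Model and Estimator

We observe $n$ independent copies of $(X,\delta,\delta Y)$. Fix $x$ and locating functions $\beta_1,\dots,\beta_d$ with $\beta_j(x,x)=0$, and write $U=(\beta_j(X,x))_{j\le d}$. Let $\mathcal P_p$ be the span of the monomials $u^\alpha$ with $\alpha$ in
$$A_p=\{\alpha\in\mathbb N_0^d:\ \ell_j(\alpha)\le p\ \text{ for }1\le j\le d\}.$$
We consider two choices:

- the **tensor space**, with $\ell_j(\alpha)=\alpha_j$;
- the **total degree space**, with $\ell_j(\alpha)=\alpha_1+\dots+\alpha_j$.

Put $u_i=U_i/h_K$. The fit of responses $Z_i$ is $\widehat q(0)$, where
$$\widehat q=\operatorname*{arg\,min}_{q\in\mathcal P_p}\sum_{i=1}^n\delta_iK(u_i)\,[Z_i-q(u_i)]^2 .$$
The responses $H((y-Y_i)/h_H)$ give $\widehat F$, and the responses $h_H^{-1}H'((y-Y_i)/h_H)$ give $\widehat f$. We set $\widehat h=\widehat f/(1-\widehat F)$, and give undefined estimates the value $0$. For $d=1$ this is the estimator of [11] with semi-metric $|\beta_1|$. With $h_K=1$ and the box kernel, it is ordinary polynomial series regression.

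**Population form.** Let $I=[-1,1]$, $0<\varepsilon<1$, and let $s:I^d\to[-1,1]$ be measurable. Denote by $\Pi_s$ the orthogonal projection onto $\mathcal P_p$ in $L^2((1-\varepsilon s)K)$, and put $P=\Pi_0$. The normal equations for $q=\Pi_sg$ read
$$q=P\big((1-\varepsilon s)g\big)+\varepsilon P(sq).\tag{2}$$
The operator $Tg=\varepsilon P(sg)$ has norm at most $\varepsilon$ on $L^2(K)$. Hence
$$g-\Pi_sg=\sum_{k\ge0}T^kg\qquad\text{whenever }Pg=0.\tag{3}$$

Let $\|g\|_b$ be the usual Hölder norm of order $b>0$, involving derivatives up to order $\lceil b\rceil-1$. Define
$$\Lambda_p(s)=\sup_{|g|\le1}|\Pi_sg(0)|.$$
By Jackson's theorem [14], $g$ is within $Cp^{-b}\|g\|_b$ of $\mathcal P_p$ in the uniform norm. Therefore
$$|\Pi_sg(0)-g(0)|\le C\Lambda_p(s)\,p^{-b}\|g\|_b.\tag{4}$$

## 3. Assumptions

(H1) **Design:** $U$ is uniform on $I^d$, and the law of $(Y,\delta)$ given $X$ depends only on $U$.

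(H2) **Missingness:** (1) holds with $\varpi_0\le\varpi\le1$, where $0<\varpi_0<1$. We put $\varepsilon=(1-\varpi_0)/(1+\varpi_0)$.

(H3) **Kernels:** $K(u)=\prod_j(1-u_j^2)^\nu$ on $I^d$ and $K=0$ elsewhere, with $\nu\ge0$. The distribution function $H$ has a bounded even density $H'$ supported in $I$.

(H4) **Hölder continuity:** $Y\in[0,1]$ and $y\in(0,1)$. For some $b_1>0$ and $0<b_2\le1$, the density $f(t\mid u)$ of $Y$ given $U=u$ satisfies
$$\tfrac12\le f\le2,\qquad\|f(t\mid\cdot)\|_{b_1}\le2,\qquad|f(t\mid u)-f(t'\mid u)|\le|t-t'|^{b_2}.$$

(H5) **Order and bandwidths:** $p\ge b_1$, $h_K\le1$, $h_H\to0$ and $p^{5d}=o(nh_K^dh_H)$.

Under (H1) and (H2), $\varpi(h_Ku)=(1-\varepsilon s(u))/(1+\varepsilon)$ for some $|s|\le1$. Thus $\Pi_s$ is the population version of the complete-case fit. It also describes complete data whose design density is proportional to $1-\varepsilon s$.

**Remark 3.1.** Condition (H7) of [11] asks that the smallest eigenvalue of the monomial moment matrix stay bounded below as $p\to\infty$. The rescaled variable there satisfies $|u|\le C_\beta$. For odd $j\le p$, the Chebyshev polynomial of degree $j$ in $u/C_\beta$ is bounded by $1$ and has linear coefficient $\pm j/C_\beta$. The eigenvalue is therefore at most $C_\beta^2/j^2$, and the condition cannot hold. We make no such assumption.

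## 4. Main Results

Define
$$\tau_-=\frac1\pi\arcsin\big((\varepsilon/2)^{1/d}\big),\qquad\tau_+=\frac1\pi\arcsin\big(\varepsilon^{1/d}\big),\qquad\tau_0=\frac1\pi\arctan\big(\varepsilon^{1/d}\big).$$
The first three theorems concern $\Pi_s$, with $K$ as in (H3). The parameters $d,\nu,\varepsilon,b,\tau$ are fixed. Constants and $o(1)$ terms may depend on them, but not on $s$.

**Theorem 4.1 (Upper bound).** *We have $\Lambda_p(s)\le Cp^{d\tau}$ for all $p\ge1$ and all $|s|\le1$ in each of the following cases:*

1. *the tensor space, with any $\tau>\tau_+$;*
2. *the total degree space and $\nu=1/2$, with $\tau=4\varepsilon^{1/d}$;*
3. *either space, with $\tau=1/2$.*

Case 3 is the classical Cauchy–Schwarz bound, included for comparison.

**Theorem 4.2 (Lower bound).** *Take either space and any $b>0$. There are continuous functions $s_p$ with $|s_p|\le1$, and functions $g_p$ on $\mathbb R^d$ supported in $I^d$ with $\|g_p\|_b\le1$, such that*
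$$|\Pi_{s_p}g_p(0)-g_p(0)|\ge p^{\,d\tau_--b-o(1)}\qquad(p\to\infty).$$

**Theorem 4.3 (A fixed propensity).** *Take the tensor space, $d$ even and $s(u)=\prod_j\operatorname{sign}u_j$. For any $b>0$ there are functions $g_p$ on $\mathbb R^d$, supported in $I^d$ with $\|g_p\|_b\le1$, such that*
$$|\Pi_sg_p(0)-g_p(0)|\ge p^{\,d\tau_0-b-o(1)}.$$

The propensity in Theorem 4.3 takes the values $\varpi_0$ and $1$ on alternating orthants. It depends on neither $p$ nor $h_K$.

Let $R_n$ be the supremum of $\mathbb E\min\{1,|\widehat h-h^x(y)|\}$ over all laws satisfying (H1), (H2) and (H4). Put
$$\sigma_n=\sqrt{\frac{p^d}{nh_K^dh_H}},\qquad\mathcal R_n(\tau)=\min\Big\{1,\ p^{d\tau}\Big(\frac{h_K}p\Big)^{b_1}+h_H^{b_2}+\sigma_n\Big\}.$$

**Theorem 4.4 (Conditional hazard).** *Assume* (H1)–(H5). *For large $n$, we have $R_n\le C\mathcal R_n(\tau)$ in each case of Theorem 4.1. If also $p\to\infty$, then $R_n\ge c\,\mathcal R_n(\tau)$ for either space and any $0<\tau<\tau_-$. For the tensor space and even $d$, this lower bound also holds for $0<\tau<\tau_0$.*

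**Remark 4.5 (Sharpness).** By (4), the worst bias for the tensor space corresponds to a loss of between $d\tau_-$ and $d\tau_+$ derivatives. For all $d$ and $\varepsilon$,
$$\varepsilon^{1/d}/(2\pi)\le\tau_-\le\tau_+\le\varepsilon^{1/d}/2 .$$
The ratio $\tau_-/\tau_+$ tends to $1$ as $d\to\infty$, uniformly in $\varepsilon$. For fixed $\varepsilon$,
$$d\tau_+=\frac d2-\frac{\sqrt{2d\log(1/\varepsilon)}}\pi+o(1),\qquad d\tau_-=\frac d2-\frac{\sqrt{2d\log(2/\varepsilon)}}\pi+o(1).$$
For fixed even $d$ and $\varepsilon\to0$, we have $\tau_0\sim\tau_+\sim\varepsilon^{1/d}/\pi$, which identifies the leading constant.

**Remark 4.6 (When the propensity does cancel).** For the tensor space, Lemma 5.1(b) gives $\Lambda_p(0)=O((\log p)^d)$. Weighting by a known inverse propensity restores this bound at the population level. If $\varpi$ is fixed and continuous at $0$, and $h_K\to0$, its oscillation on the window vanishes. Theorem 4.1 then gives a loss of $p^{o(1)}$. Theorem 4.2 shows that this is not uniform over continuous propensities, and Theorem 4.3 shows that continuity cannot be dropped.

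## 5. Proofs

We first establish five lemmas and then prove the four theorems. The letters $c,C$ denote positive constants independent of $p$ and $n$.

### 5.1. Orthogonal polynomials of the kernel

Let $\varphi_j$ be the orthonormal polynomials for $(1-u^2)^\nu$ on $I$, with positive leading coefficients. Put
$$\lambda=\nu+\tfrac12,\qquad\varphi_\alpha(u)=\prod_j\varphi_{\alpha_j}(u_j),\qquad e_j=(-1)^{\lfloor j/2\rfloor}\varphi_j,\qquad\chi_j(\theta)=\cos^\lambda\theta\;\varphi_j(\sin\theta).$$
The $\chi_j$ are orthonormal on $(-\pi/2,\pi/2)$. Let $\gamma_j=e_j(0)$ for even $j$, and $\gamma_j=e_j'(0)/j$ for odd $j$.

We use the following classical facts [13, §4.7 and Theorem 7.32.2]:
$$\chi_j''+\Big[(j+\lambda)^2+\frac{\lambda(1-\lambda)}{\cos^2\theta}\Big]\chi_j=0,\qquad0<\gamma_j=\sqrt{2/\pi}+O(1/j),\tag{5}$$
$$|\varphi_j(u)|\le C\big(1-u^2+(j+1)^{-2}\big)^{-\lambda/2}.\tag{6}$$
Also, $u\varphi_j=a_{j+1}\varphi_{j+1}+a_j\varphi_{j-1}$ with $0<a_j=\frac12+O(1/j)$. Finally, $\varphi_j'$ is a constant of size $O(j)$ times the orthonormal polynomial of degree $j-1$ with parameter $\nu+1$.

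Write $k_p(\theta,\theta')=\sum_{j\le p}\chi_j(\theta)\chi_j(\theta')$, and fix an integer $m\ge\nu+b+2$.

**Lemma 5.1.**

(a) *For $z\ge0$,*
$$i^{-j}\chi_j(iz)\ge\tfrac12\gamma_je^{jz}\big(1-\mathbf 1_{\{j\text{ odd}\}}e^{-2jz}\big).$$

(b) *The function*
$$\theta'\mapsto k_p(\theta,\theta')-\frac{\sin((p+\nu+1)(\theta-\theta'))}{\pi(\theta-\theta')}$$
*is bounded in $L^2(-\pi/2,\pi/2)$, uniformly in $p$ and $|\theta|\le1/2$.*

(c) *Let $\psi_j=(1-u^2)^me_j$, extended by zero outside $I$. Then $\|\psi_j^{(k)}\|_\infty\le C(j+1)^k$ for $k\le\lceil b\rceil$. On $I$, $\psi_j$ is a non-negative combination of the $e_l$ with $l\equiv j\pmod2$ and $|l-j|\le2m$. The coefficient of $e_j$ is at least $c$.*

*Proof.* (a) The zeros of $\varphi_j$ are real and symmetric, so $v(z)=i^{-j}\chi_j(iz)\ge0$ for $z\ge0$. By (5),
$$v''=\big[(j+\lambda)^2+\lambda(1-\lambda)\cosh^{-2}z\big]v\ge j^2v.$$
Hence $v\ge\gamma_j\cosh jz$ for even $j$, and $v\ge\gamma_j\sinh jz$ for odd $j$.

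(b) Variation of constants in (5) gives, on $|\theta|\le1$,
$$\chi_j(\theta)=\sqrt{2/\pi}\,\cos\big((j+\lambda)\theta-j\pi/2\big)+O(1/j),\tag{7}$$
where the error term has derivative $O(1)$. The Christoffel–Darboux formula is
$$k_p(\theta,\theta')=\frac{a_{p+1}\,[\chi_{p+1}(\theta)\chi_p(\theta')-\chi_p(\theta)\chi_{p+1}(\theta')]}{\sin\theta-\sin\theta'}.$$
For $|\theta'|\le1$, replace $a_{p+1}$ by $1/2$ and each $\chi_j$ by its main term in (7). The change in the numerator vanishes on the diagonal and has a bounded $\theta$-derivative, so the quotient changes by $O(1)$. The addition formulas then give
$$k_p(\theta,\theta')=\frac{\sin((p+\nu+1)(\theta-\theta'))}{2\pi\sin((\theta-\theta')/2)}+O(1).$$
For $|\theta'|>1$, we have $|k_p(\theta,\theta')|\le C(|\chi_p(\theta')|+|\chi_{p+1}(\theta')|)$. These two estimates prove (b).

(c) By (6) and the derivative formula, $|\varphi_j^{(k)}(u)|\le C(j+1)^k(1-u^2)^{-(\lambda+k)/2}$. Leibniz's rule gives the derivative bounds.

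By the recurrence, $(1-u^2)e_j$ is a combination of $e_{j-2},e_j,e_{j+2}$ with non-negative outer coefficients. Its middle coefficient is $\int(1-u^2)^{\nu+1}\varphi_j^2>0$. Iterating gives the stated expansion. The coefficient of $e_j$ in $\psi_j$ is $\int\cos^{2m}\theta\,\chi_j^2\,d\theta$, which is bounded below by (7). □

### 5.2. A weighted bound for the projection

**Lemma 5.2.** *Let $0<\tau<1/2$ and $B>1/\sin\pi\tau$. There is $L\ge1$ such that, with $\Omega(\theta)=|\theta|^{2\tau-1}+L$, the operator with kernel $k_p$ has norm at most $B$ on $L^2(\Omega)$ for every $p\ge1$. Moreover,*
$$\int k_p(0,\theta)^2\,\Omega(\theta)^{-1}d\theta\le Cp^{2\tau}.$$

*Proof.* Write $\langle\cdot,\cdot\rangle_*$ for the inner product of $L^2(\mathbb R,|\theta|^{2\tau-1}d\theta)$.

*Half-line.* Let $f_1$ and $f_2$ have smooth Fourier transforms, compactly supported in $(0,\infty)$ and $(-\infty,0)$ respectively. Cauchy's theorem in the upper half-plane gives $\int f_1\bar f_2\,(-i\theta)^{2\tau-1}d\theta=0$. On the real line,
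$$\big|\,|\theta|^{2\tau-1}-\sin(\pi\tau)(-i\theta)^{2\tau-1}\big|=\cos(\pi\tau)\,|\theta|^{2\tau-1}.$$
Therefore
$$|\langle f_1,f_2\rangle_*|\le\cos(\pi\tau)\,\|f_1\|_*\|f_2\|_*.\tag{8}$$

*Interval.* We use the classical Möbius invariance of the Riesz energy
$$\langle f_1,f_2\rangle_*=c\iint\widehat f_1(\xi)\,\overline{\widehat f_2(\xi')}\,|\xi-\xi'|^{-2\tau}\,d\xi\,d\xi'.$$
A real Möbius map $\phi$ satisfies $|\phi(\xi)-\phi(\xi')|^2=|\phi'(\xi)\phi'(\xi')|\,|\xi-\xi'|^2$. So the substitution $\widehat f\mapsto|\phi'|^{1-\tau}\,\widehat f\circ\phi$ preserves the energy.

Take $\phi(\xi)=a(\xi-1)/(\xi+1)$ with $a>0$. Then (8) also holds when the supports lie in $(-a,a)$ and in $\mathbb R\setminus[-a,a]$ respectively. It implies $\|f_1\|_*\le\|f_1+f_2\|_*/\sin\pi\tau$.

Such sums $f_1+f_2$ are dense in $L^2((1+|\theta|^{2\tau-1})d\theta)$. Indeed, cutting off a smooth compactly supported $\widehat f$ near $\pm a$ changes $f$ by an arbitrarily small amount in $L^2\cap L^\infty$. Hence convolution with $\sin(a\theta)/(\pi\theta)$ has $\|\cdot\|_*$-norm at most $1/\sin\pi\tau$.

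*The kernel $k_p$.* Apply Lemma 5.1(b) on $|\theta|\le1/2$, and use $\|k_pf\|_2\le\|f\|_2$ elsewhere. This gives
$$\|k_pf\|_*\le\|f\|_*/\sin\pi\tau+C\|f\|_2,$$
and so $\|k_pf\|_*^2\le B^2\|f\|_*^2+C'\|f\|_2^2$. Add the inequality $L\|k_pf\|_2^2\le L\|f\|_2^2$, with $L(B^2-1)\ge C'$, to obtain the norm bound.

By Lemma 5.1(b), the integral in the statement is at most $C+C\int\min(p^2,\theta^{-2})|\theta|^{1-2\tau}d\theta\le Cp^{2\tau}$. □

### 5.3. A propensity with a non-negative matrix

For even $|\alpha|=\sum_j\alpha_j$, put $E_\alpha=(-1)^{|\alpha|/2}\varphi_\alpha$. Then $E_\alpha(0)=\prod_j\gamma_{\alpha_j}$ if every $\alpha_j$ is even, and $E_\alpha(0)=0$ otherwise. Inner products below are in $L^2(K)$.

**Lemma 5.3.** *Fix an integer $D\ge0$ and put $M=2p+D+(2m+1)d+\frac12$. There is a function $|s|\le1$ with the following properties, for all $\alpha\in A_p$ and all $\alpha'\in A_{p+D}$ with $|\alpha'|$ even.*

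*If $|\alpha|$ is odd, then $\langle\varphi_\alpha,sE_{\alpha'}\rangle=0$. If $|\alpha|$ is even, then $S_{\alpha\alpha'}:=\langle E_\alpha,sE_{\alpha'}\rangle\ge0$ and*
$$S_{\alpha\alpha'}\ge\Big(1-\sum_{j:\,\alpha_j\text{ odd}}\frac{\rho_j}{2\alpha_j}-\sum_{j:\,\alpha'_j\text{ odd}}\frac{\rho_j}{2\alpha'_j}\Big)\prod_{j=1}^d\frac{\gamma_{\alpha_j}\gamma_{\alpha'_j}}{2\rho_j},\qquad\rho_j=M-\ell_j(\alpha+\alpha').\tag{9}$$

*Proof.* Let $V$ be the matrix with $(V^\top\alpha)_j=\ell_j(\alpha)$. It is either the identity or the upper triangular matrix of ones, so it defines a measure-preserving automorphism of the torus $\mathbb T^d$. Define a unimodular function $\omega$ on $\mathbb T^d$ by
$$\omega(Vt)=\prod_j\big(-ie^{iMt_j}\big),\qquad t\in[0,2\pi)^d.$$
Let $G$ be a trigonometric polynomial whose frequencies $l$ satisfy $|\ell_j(l)|<M$ for all $j$. Then
$$\int_{\mathbb T^d}G\,\omega\,d\theta=2^d\int_{\mathbb R_+^d}G(iVt)\,e^{-M\sum_jt_j}\,dt.\tag{10}$$
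Indeed, since $M$ is a half-integer, both sides equal $\prod_j2/(M+\ell_j(l))$ for $G=e^{il\cdot\theta}$.

Put $Q(\theta)=\prod_j\cos^{2m}\theta_j\,(1+\cos\theta_j)/2$. Push the measure $Q\,\mathrm{Re}\,\omega\,d\theta$ forward by the map $u_j=\sin\theta_j$, and write the result as $sK\,du$. The sum of $Q$ over the $2^d$ preimages of $u$ is $\prod_j(1-u_j^2)^m$. Thus
$$|s|K\le\prod_j(1-u_j^2)^{m-1/2}\le K,$$
so $|s|\le1$.

For $q=\varphi_\alpha E_{\alpha'}$, the function $G(\theta)=q(\sin\theta)Q(\theta)$ satisfies the frequency condition. Taking real parts in (10),
$$\int q\,sK\,du=2^d\int_{\mathbb R_+^d}\mathrm{Re}\,q(i\sinh z)\;Q(iz)\,e^{-M\sum_jt_j}\,dt,\qquad z=Vt.\tag{11}$$
Here $Q(iz)\ge\prod_j\cosh^{2\lambda}z_j$, and $\varphi_\alpha(i\sinh z)$ is $i^{|\alpha|}$ times a non-negative number. This proves the vanishing and the non-negativity.

For (9), insert Lemma 5.1(a) into (11) with $q=E_\alpha E_{\alpha'}$. Use $z_j\ge t_j$ and $\prod(1-x_k)\ge1-\sum x_k$ for $x_k\in[0,1]$. We get
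$$S_{\alpha\alpha'}\ge\prod_j\frac{\gamma_{\alpha_j}\gamma_{\alpha'_j}}2\int_{\mathbb R_+^d}e^{-\sum_j\rho_jt_j}\Big(1-\sum_{\alpha_j\text{ odd}}e^{-2\alpha_jt_j}-\sum_{\alpha'_j\text{ odd}}e^{-2\alpha'_jt_j}\Big)dt.$$
Integration gives (9). □

### 5.4. An integral over paths

Fix $0<\tau<1/2$, and put $\mu=\pi\cot\pi\tau$ and $W=(\log p)^{2/3}$. For large $p$, let $N$ be the largest even integer with $N\mu\le\log p-(3d+2)W$. Define the intervals
$$J_{k,j}=\{r>0:\ |\log r-(N-k)\mu-3(d+1-j)W|\le W\},\qquad0\le k\le N,\quad1\le j\le d.$$
The definition gives three properties:

- (J1) every $J_{k,j}$ lies in $[e^{2W},pe^{-W}]$;
- (J2) $r'/r\le e^{\mu-W}$ whenever $r\in J_{k,j-1}$, $r'\in J_{k',j}$ and $|k-k'|\le1$;
- (J3) $\max J_{N,j}=p^{o(1)}$.

**Lemma 5.4.** *For each $j$,*
$$\int_{J_{0,j}\times\dots\times J_{N,j}}\ \prod_{k=1}^N\frac1{\pi(r_{k-1}+r_k)}\;dr_0\cdots dr_N\ \ge\ \frac{p^{\tau-o(1)}}{\sin^N\pi\tau}.$$

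*Proof.* Euler's integral $\int_0^\infty x^{\tau-1}(1+x)^{-1}dx=\pi/\sin\pi\tau$ shows that
$$\phi(t)=\frac{\sin\pi\tau}{\pi}\,\frac{e^{-\tau t}}{1+e^{-t}}$$
is a probability density on $\mathbb R$. Its variance is finite, and differentiation in $\tau$ shows that its mean is $\mu$. With $t_k=\log(r_{k-1}/r_k)$,
$$\frac{dr_{k-1}}{\pi(r_{k-1}+r_k)}=\frac{e^{\tau t_k}}{\sin\pi\tau}\,\phi(t_k)\,dt_k.$$

Restrict $\log r_N$ to within $W/2$ of the centre of its range. The corresponding values of $r_N$ form an interval of length at least $1$. Regard the $t_k$ as independent variables with density $\phi$. By Kolmogorov's inequality, with probability at least $1-CN/W^2\to1$,
$$|t_{k+1}+\dots+t_N-(N-k)\mu|\le W/2\qquad\text{for all }k.$$
On this event every $r_k$ lies in $J_{k,j}$, and $e^{\tau\sum_kt_k}\ge p^{\tau-o(1)}$. □

### 5.5. Stability of the empirical design

**Lemma 5.5.** *Assume* (H1)–(H5). *Let $Z$ be a function of $Y$ with $\mathbb E[Z^2\mid U]\le C/h_H$. Let $g(u)=\mathbb E[Z\mid U=h_Ku]$, and let $\eta$ be the uniform distance from $g$ to $\mathcal P_p$ on $I^d$. Then, uniformly over the model,*
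$$\widehat q(0)=\Pi_sg(0)+L_n+L_n',$$
*where $\mathbb EL_n=0$, $(\mathbb EL_n^2)^{1/2}\le C\sigma_n+o(1)\eta$ and $\mathbb E\min(1,|L_n'|)=o(\sigma_n)$.*

*Proof.* Put $w(u)=\varpi(h_Ku)K(u)$, $n'=n(h_K/2)^d$ and $q=\Pi_sg$. Let $\mathbf b$ be the vector of an orthonormal basis of $\mathcal P_p$ in $L^2(w)$. Since $w\ge\varpi_0K$, we have $|\mathbf b|^2\le\varpi_0^{-1}\sum_{\alpha\in A_p}\varphi_\alpha^2$. Hence (6) gives
$$|\mathbf b(0)|^2\le Cp^d,\qquad K|\mathbf b|^2\le Cp^{2d}.$$
Define
$$\widehat S=\frac1{n'}\sum_i\delta_iK(u_i)\mathbf b(u_i)\mathbf b(u_i)^\top,\qquad\zeta=\frac1{n'}\sum_i\delta_iK(u_i)\mathbf b(u_i)\,(Z_i-q(u_i)).$$
By MAR and the normal equations, $\mathbb E\widehat S=\mathrm{Id}$ and $\mathbb E\zeta=0$. Computing second moments, with the Frobenius norm for matrices,
$$\mathbb E\|\widehat S-\mathrm{Id}\|^2\le Cp^{3d}/n',\qquad\mathbb E|\zeta|^2\le Cp^{2d}/(n'h_H).$$

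Set $L_n=\mathbf b(0)^\top\zeta$. When $\widehat S$ is invertible, $\widehat q(0)-q(0)=\mathbf b(0)^\top\widehat S^{-1}\zeta$. So on the event $\|\widehat S-\mathrm{Id}\|\le1/2$,
$$|L_n'|\le2|\mathbf b(0)|\,\|\widehat S-\mathrm{Id}\|\,|\zeta|.$$
The complementary event has probability at most $Cp^{3d}/n'$. Hence $\mathbb E\min(1,|L_n'|)\le Cp^{3d}/(n'\sqrt{h_H})$, which is $o(\sigma_n)$ by (H5).

Finally, put $\kappa(u)=\mathbf b(0)^\top\mathbf b(u)$. Then $\int w\kappa^2\le Cp^d$, $K\kappa^2\le Cp^{3d}$ and $\int w(g-q)^2\le C\eta^2$. Therefore
$$\mathbb EL_n^2=\frac1{n'}\int Kw\kappa^2\big[\operatorname{Var}(Z\mid U=h_Ku)+(g-q)^2\big]du\le C\sigma_n^2+\frac{Cp^{3d}}{n'}\,\eta^2.\qquad\square$$

### 5.6. Proof of Theorem 4.1

Let $|g|\le1$ and $q=\Pi_sg$. Case 3 follows from $\|q\|_{L^2(K)}\le C$ and $\sum_{\alpha\in A_p}\varphi_\alpha(0)^2\le Cp^d$.

For the other cases, represent a function $g$ by $g(\sin\theta)\prod_j\cos^\lambda\theta_j$. Multiplication by $s$ remains multiplication by a function bounded by $1$.

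*Case 1.* We may assume $\tau<1/2$. Choose $B>1/\sin\pi\tau$ with $\varepsilon B^d<1$, and let $\|\cdot\|$ be the norm of $L^2(\prod_j\Omega(\theta_j))$. The projection $P$ has kernel $\prod_jk_p(\theta_j,\theta_j')$. Applying Lemma 5.2 in each variable gives $\|P\|\le B^d$. By (2),
$$\|q\|\le2B^d\|g\|+\varepsilon B^d\|q\|.$$
Since $\Omega$ is integrable, $\|g\|\le C$ and $\|q\|<\infty$. Hence $\|q\|\le C$. The second assertion of Lemma 5.2 and the Cauchy–Schwarz inequality give $|q(0)|=|Pq(0)|\le Cp^{d\tau}$.

*Case 2.* For $\nu=1/2$, we have $\chi_j(\theta)=\sqrt{2/\pi}\,\sin((j+1)(\pi/2-\theta))$. After odd extension in each variable $\pi/2-\theta_j$, the projection $P$ is the Fourier multiplier on $\mathbb T^d$ with symbol $\mathbf 1\{\sum_j|l_j|\le p+d\}$.

Partition $\mathbb Z^d$ into $2^d$ orthants. The part of the symbol in one orthant is a product $\iota_0\iota_1\cdots\iota_d$ of indicators of half-spaces, and $\prod_{j=0}^d(1-\iota_j)=0$. Expanding this identity writes the product as a signed sum of fewer than $2^{d+1}$ products, each with at most $d$ factors.

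Up to a modulation and an automorphism of the torus, each factor is a Riesz projection in one variable. By [8], its norm on $L^r$ is $1/\sin(\pi/r)$, which is at most $r/2$ for $r\ge2$. Thus
$$\|P\|_{L^r\to L^r}<2^{2d+1}(r/2)^d\le(4r)^d.$$
Take $r=1/\tau$. By Case 3 we may assume $r\ge2$. Then $\varepsilon\|P\|$ is bounded by a constant less than $1$, so (2) bounds the $L^r$ norm of $q$. Nikolskii's inequality $\|q\|_\infty\le Cp^{d/r}\|q\|_r$ for trigonometric polynomials of degree $O(p)$ [14] completes the proof. □

### 5.7. Proof of Theorem 4.2

*Test function.* Let $l$ be the even member of $\{p+2m+1,\,p+2m+2\}$. Put $\alpha^*=(l,\dots,l)$ for the tensor space and $\alpha^*=(l,0,\dots,0)$ for the total degree space. In both cases $\ell_j(\alpha^*)=l$ for all $j$.

Let $g(u)=\prod_j\psi_{\alpha_j^*}(u_j)$ and $D=2m(d+1)+2$. By Lemma 5.1(c) and interpolation between derivatives, $\|g\|_b\le Cp^b$. The same lemma shows that $g$ is a non-negative combination of functions $E_{\alpha'}$ with $\alpha'\in A_{p+D}$ and $\alpha_1'>p$. The coefficient of $E_{\alpha^*}$ is at least $c$. In particular, $Pg=0$.

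*Positivity.* Take $s$ from Lemma 5.3. Every $T^kg$ is a non-negative combination of the $E_\alpha$, and $E_\alpha(0)\ge0$. So every term of (3) is non-negative at the origin. Apply Section 5.4 with $\tau=\tau_-$, and keep only the term $k=N+1$:
$$g(0)-\Pi_sg(0)\ge c\,\varepsilon^{N+1}\sum E_{\alpha^0}(0)\,S_{\alpha^0\alpha^1}\cdots S_{\alpha^{N-1}\alpha^N}\,S_{\alpha^N\alpha^*}.\tag{12}$$
The sum runs over $\alpha^0,\dots,\alpha^N\in A_p$ with all $|\alpha^k|$ even. We may discard any of its terms.

*Choice of paths.* Use the coordinates $r_j=p-\ell_j(\alpha)$, which define an affine bijection of $\mathbb Z^d$. Tile the $r$-space by the cubes $2a+[0,2)^d$, $a\in\mathbb Z^d$. Half of the lattice points of each cube have $|\alpha|$ even, and exactly one has all $\alpha_j$ even.

Keep the paths for which the cube containing $r^k$ meets $\prod_jJ_{k,j}$ for every $k$, and for which all coordinates of $\alpha^0$ are even.

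With the convention $r_0=p$, both spaces satisfy $\alpha_j\ge r_{j-1}-r_j$. By (J1) and (J2), the retained indices lie in $A_p$ and their coordinates tend to infinity. For consecutive indices on a retained path, uniformly,
$$\rho_j=r_j^{k-1}+r_j^k+O(1)=o\big(\min(\alpha_j^{k-1},\alpha_j^k)\big).$$
So (5) and (9) give
$$S_{\alpha^{k-1}\alpha^k}\ge(1-o(1))\prod_{j=1}^d\frac1{\pi(r_j^{k-1}+r_j^k)}.$$
All coordinates of $\alpha^*$ are even, so (9) and (J3) give $S_{\alpha^N\alpha^*}\ge p^{-o(1)}$. Also $E_{\alpha^0}(0)\ge c$.

*Summation.* By (J1), moving points within their cubes changes each factor by $1+o(1)$. Since $N=O(\log p)$, these errors amount to $p^{o(1)}$ in total. We may thus bound the sum below by the corresponding integral, with a factor $1/2$ for each of $\alpha^1,\dots,\alpha^N$ and a factor $2^{-d}$ for $\alpha^0$. The integral is a product over $j$. By (12) and Lemma 5.4,
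$$g(0)-\Pi_sg(0)\ge\Big(\frac{\varepsilon}{2\sin^d\pi\tau_-}\Big)^Np^{d\tau_--o(1)}=p^{d\tau_--o(1)}.$$

Put $g_p=g/\|g\|_b$. For fixed $p$, the value $\Pi_sg(0)$ depends continuously on $s$ in $L^1(K)$. We can therefore replace $s$ by a continuous function bounded by $1$, losing at most a factor $2$. □

### 5.8. Proof of Theorem 4.3

*Reduction to one variable.* Let $P_1$ be the projection onto polynomials of degree at most $p$ in one variable, and put $Rf=P_1(\operatorname{sign}\cdot f)$. Then $T=\varepsilon R^{\otimes d}$.

Let $l^*$ be the odd member of $\{p+2m+1,\,p+2m+2\}$, and put $g(u)=\prod_j\psi_{l^*}(u_j)$. As before, $Pg=0$ and $\|g\|_b\le Cp^b$. Write $c_k=(R^k\psi_{l^*})(0)$. Since $d$ is even, (3) gives
$$g(0)-\Pi_sg(0)=\sum_{k\ge0}\varepsilon^kc_k^d\ge\Gamma^d,\qquad\Gamma=\sup_k\varepsilon^{k/d}|c_k|.\tag{13}$$

*A positive series.* The polynomials satisfy
$$-\big((1-u^2)^{\nu+1}e_j'\big)'=j(j+2\nu+1)(1-u^2)^\nu e_j.$$
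Green's identity on $[0,1]$ gives, for even $j$ and odd $l$,
$$B_{jl}:=\langle e_j,\operatorname{sign}\cdot e_l\rangle=\frac{2l\gamma_j\gamma_l}{(l-j)(l+j+2\nu+1)}.$$
This is positive for $l>j$. It equals $(2+o(1))/(\pi(l-j))$ when $j,l=p+o(p)$. The inner product vanishes for indices of equal parity.

On even polynomials of degree at most $p$, the identity $\operatorname{sign}^2=1$ gives $R^2=\mathrm{Id}-G$, where
$$G_{jj'}=\sum_{l>p,\ l\text{ odd}}B_{jl}B_{j'l}\ge0.$$
Both $R$ and $G$ have norm at most $1$. By Lemma 5.1(c), $R\psi_{l^*}$ is even, and its coefficient on $e_j$ is at least $cB_{jl^*}$ for every even $j\le p$.

Fix $0<\tau<\tau_0$ and put $t=\tan\pi\tau<\varepsilon^{1/d}$. Expand $(\mathrm{Id}+t^2R^2)^{-1}R\psi_{l^*}$ first in powers of $R^2$, then in powers of $G$. Evaluating at $0$,
$$\sum_{k\ge0}(-t^2)^kc_{2k+1}=\cos^2(\pi\tau)\sum_{k\ge0}\sin^{2k}(\pi\tau)\,(G^kR\psi_{l^*})(0).\tag{14}$$
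The left side is at most $C\Gamma$, and every term on the right is non-negative.

*Summation.* Keep the term $2k=N$, with $N$ from Section 5.4. It is a sum over paths $j_0,\dots,j_N$. For even $k$, the index $j_k=p-r_k$ is even. For odd $k$, the index $j_k=p+r_k$ is odd.

Retain the paths with each $r_k$ within distance $2$ of $J_{k,1}$. Each step contributes $(2+o(1))/(\pi(r_{k-1}+r_k))$, and each parity class has density $1/2$. The two end factors are at least $c$ and $p^{-o(1)}$. Comparing the sum with the integral as in Section 5.7, Lemma 5.4 gives
$$\sin^N(\pi\tau)\,(G^{N/2}R\psi_{l^*})(0)\ge p^{\tau-o(1)}.$$
By (14), $\Gamma\ge p^{\tau-o(1)}$. Insert this into (13), normalize $g$, and let $\tau\uparrow\tau_0$. □

### 5.9. Proof of Theorem 4.4

*Upper bound.* Both responses satisfy the moment condition of Lemma 5.5. By (H4), their regression functions differ at $0$ from $F^x(y)$ and $f^x(y)$ by $O(h_H^{b_2})$.

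After subtracting its Taylor polynomial at $0$, each regression function has Hölder norm $O(h_K^{b_1})$. Jackson's theorem gives $\eta\le C(h_K/p)^{b_1}$. Since $|\Pi_sg(0)-g(0)|\le(1+\Lambda_p(s))\eta$, Theorem 4.1 and Lemma 5.5 bound the truncated risks of $\widehat F$ and $\widehat f$ by $C\mathcal R_n(\tau)$.

Finally, $1-F^x(y)\ge(1-y)/2$, so
$$\min(1,|\widehat h-h^x(y)|)\le C\min(1,|\widehat f-f^x(y)|)+C\min(1,|\widehat F-F^x(y)|).$$

*Lower bound.* Put $\Delta=\widehat f-h^x(y)(1-\widehat F)$, so that $\widehat h-h^x(y)=\Delta/(1-\widehat F)$. The quantity $\Delta$ is the fit of a single response, to which Lemma 5.5 applies.

We use three laws. In each, the symmetry of $H'$ gives $\mathbb E[H((y-Y)/h_H)\mid U]=F^x(y)$ for large $n$. Thus $\widehat F-F^x(y)\to0$ in probability, and $|\widehat h-h^x(y)|\ge|\Delta|/2$ with probability tending to $1$.

(i) Take $f\equiv1$ and $\varpi\equiv1$. The response has conditional mean $0$ and variance of order $1/h_H$. In the notation of Lemma 5.5, $\kappa(0)\ge cp^d$ by (5). The bound (6) with parameter $2\nu$ gives $\kappa(0)^2\le Cp^d\int K^2\kappa^2$. Hence $\mathbb EL_n^2\asymp\sigma_n^2$. The summands of $L_n$ are $O(p^{3d/2}/(n'h_H))=o(\sigma_n)$, so Lindeberg's theorem gives $R_n\ge c\sigma_n$.

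(ii) Take $\varpi\equiv1$ and $f(t\mid u)=c_0+\frac14|t-y|^{b_2}$, with $c_0$ normalizing the density. Then $\Delta=\mu_n+O_{\mathbb P}(\sigma_n)$, with $\mu_n\asymp h_H^{b_2}$.

(iii) Take the propensity and the function $g_p$ from Theorem 4.2 or Theorem 4.3, with $b=b_1$. Let $\xi$ be a Lipschitz function equal to $1$ near $y$, with $\int_0^y\xi=\int_y^1\xi=0$. For a small $c>0$, the density
$$f(t\mid u)=1+c\,h_K^{b_1}g_p(u/h_K)\,\xi(t)$$
satisfies (H4). By Lemma 5.5, $\Delta=\mu_n(1+o_{\mathbb P}(1))+O_{\mathbb P}(\sigma_n)$, with $|\mu_n|\ge p^{d\tau}(h_K/p)^{b_1}$.

In (ii) and (iii), if $|\mu_n|$ exceeds a large constant times $\sigma_n$, we obtain $R_n\ge c\min(1,|\mu_n|)$. Otherwise the same bound follows from (i). Combining the three bounds proves the theorem. □

## 6. The Bias–Variance Trade-Off

We consider the tensor space and tuning sequences that satisfy (H5). Write $\varrho(b)=(2+d/b+1/b_2)^{-1}$. Theorem 4.4 has three consequences.

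- A fixed order $p\ge b_1$, with suitable bandwidths, gives $R_n=O(n^{-\varrho(b_1)})$.
- For $p=\lfloor\log n\rfloor$, the best risk lies between the two values $n^{-\varrho(b_1)}(\log n)^{\varrho(b_1)d^2\tau_\pm/b_1+o(1)}$. No admissible choice of bandwidths recovers the fixed-order rate.
- For series estimation, with $h_K=1$, $p\to\infty$ and $b_1\ge5d/2$, the best risk lies between the two values $n^{-\varrho(b_1-d\tau_\pm)+o(1)}$. If instead $b_1<d\tau_-$, the maximal risk does not tend to zero.

The lower bounds also hold for the total degree space. Table 1 evaluates the exponents when every response is observed with probability at least $0.7$.

**Table 1.** Worst-case number of derivatives lost, for the tensor space and $\varpi_0=0.7$.

| $d$ | Lower bound (Theorems 4.2, 4.3) | Upper bound (Theorem 4.1) | Cauchy–Schwarz bound |
|---|---|---|---|
| 1 | 0.028 | 0.057 | 0.5 |
| 2 | 0.25 | 0.28 | 1 |
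| 4 | 0.73 | 0.90 | 2 |
| 10 | 2.87 | 3.18 | 5 |

## 7. Conclusion

When the polynomial order grows, a lower bound on the propensity is not enough to make it cancel from a complete-case fit. For tensor products, the worst-case loss is governed by the $d$-th root of the contrast $\varepsilon$. A degree of missingness that is almost harmless with one score can thus cost several derivatives with ten.

Two points remain open. We locate $\sin^d(\pi\tau)$ only within the interval $[\varepsilon/2,\varepsilon]$. For total degree, we prove an upper bound of the matching order $\varepsilon^{1/d}$ only for $\nu=1/2$.
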